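# On the cost of sampling a pointwise well conditioned inner sum in bi-level optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inner problem of a bi-level program whose inner objective is an average of $J\ge2$ convex terms. The Hessian of each term is assumed to have condition number at most $\kappa$ at every point, with no uniform bound on its size. For $\kappa\ge C\log^2J$, we show that every randomized method needs $J\sqrt\kappa\log(1/\epsilon)$ accesses to the terms, up to logarithmic factors in $J\kappa$, to reduce the distance to the inner solution from $1$ to $\epsilon\le1/12$. This remains true if sampled subproblems are solved exactly and all derivatives are available. We also give a deterministic method that attains this bound, up to the same kind of factors, using gradients and exact proximal steps on single terms. Thus the square root dependence on $\kappa$ survives under pointwise conditioning, but the gain from sampling does not. The lower bound also applies to finding stationary points of the bi-level problem.

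## 1 Introduction

Couellan and Wang [5] analyze stochastic approximation for the problem

$$\min_x\ F(y(x))\qquad\text{s.t.}\qquad y(x)=\operatorname*{argmin}_{y\in\mathbb R^m}\ G(x,y),\qquad G=\frac1J\sum_{j=1}^JG_j, \tag{1}$$

where $J$ is very large. Their BSG algorithm draws one term $G_j$, minimizes it exactly and differentiates at the minimizer. They do not assume strong convexity. Their assumption A2 asks instead that $\nabla_y^2G$ be well conditioned, which the proof of their Lemma 2.1 interprets as a bound on $\|\nabla_y^2G\|\,\|(\nabla_y^2G)^{-1}\|$ at each point.

We ask how much sampling can save under this hypothesis, even when every term satisfies it. Fix $x$, and write $f_j=G_j(x,\cdot)$ and $f=\frac1J\sum_jf_j$. Let $\mathcal Q_\kappa$ be the class of $C^2$ functions $h$ on $\mathbb R^m$ such that

$$0<\lambda_{\max}(\nabla^2h(y))\le\kappa\,\lambda_{\min}(\nabla^2h(y))\qquad\text{for all }y.$$

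**Assumptions:**

- **H1** Every $f_j$ belongs to $\mathcal Q_\kappa$.
- **H2** The function $f$ has a minimizer $y^*$, and $\|y^*\|\le1$.

A method knows $J$ and $\kappa$, and learns about the terms through *calls*. A call specifies a set $S$ of at most $J/2$ indices, positive weights $w_j$ and a closed proper convex function $\phi$. It returns the minimizer of $\sum_{j\in S}w_jf_j+\phi$, if there is one, together with the values and all derivatives of these $f_j$ at that point. Its cost is $|S|$. Gradient evaluations, Hessian evaluations, proximal steps and the inner solves of BSG are calls of cost one. A *pass* is one such call to each term.

If all Hessians lie between $\mu I$ and $\kappa\mu I$ for a single constant $\mu$, the answer is known. Woodworth and Srebro [14] show that, with gradient and proximal calls, deterministic methods need about $J\sqrt\kappa$ calls per digit of accuracy, while the randomized complexity is about $J+\sqrt{J\kappa}$ (see also [1]). For $J\ge\kappa$, sampling therefore reduces $\sqrt\kappa$ passes to a constant number. The bi-level lower bounds of [4, 6] are also stated in terms of global constants.

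The class $\mathcal Q_\kappa$ appears in the study of convex functions with quasiconformal gradient [9, 10]. Its gradients satisfy an angle condition, so Goffin's analysis of the normalized gradient method [7] gives $O(\kappa\log(1/\epsilon))$ passes. Under some related weak assumptions, no acceleration is possible [8]. These results leave a gap between $J+\sqrt{J\kappa}$ and $J\kappa$ calls per digit.

We close this gap up to logarithmic factors. For $J\ge2$, $\kappa\ge C\log^2J$ and $\epsilon\le1/12$, the least cost of finding a point within $\epsilon$ of $y^*$ with probability $1/2$, under H1–H2 and in arbitrary dimension, lies between

$$\frac{c\,J\sqrt\kappa}{\log^2(J\kappa)}\log\frac1\epsilon\qquad\text{and}\qquad C\,J\sqrt\kappa\,\log^6(J\kappa)\log\frac1\epsilon .$$

The upper bound is deterministic and uses exact proximal steps. Throughout, $c$ and $C$ denote positive absolute constants.

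The lower bound uses two earlier ideas: hiding random signs in nested regions [2, 11], and placing each link of a chain in one random term [3]. The method is a variant of Rockafellar's proximal method of multipliers [12].

Section 2 proves two properties of $\mathcal Q_\kappa$. Sections 3 and 4 contain the lower and upper bounds. Section 5 returns to Problem (1), and Section 6 concludes.

## 2 Preliminaries

### 2.1 The angle condition

The following standard property is called $\delta$-monotonicity in [10].

**Lemma 2.1** *For $h\in\mathcal Q_\kappa$ and all $y,z$,*
$$\langle\nabla h(y)-\nabla h(z),y-z\rangle\ge\kappa^{-1/2}\|\nabla h(y)-\nabla h(z)\|\,\|y-z\|.$$

**Proof** The gradient difference is $Hv$, where $v=y-z$ and $H$ is the mean Hessian on the segment. The condition number of $H$ is at most $\kappa$. Multiply the inequalities $\|Hv\|^2\le\lambda_{\max}(H)v^\top Hv$ and $\|v\|^2\le v^\top Hv/\lambda_{\min}(H)$. ∎

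### 2.2 Growth near a segment

**Lemma 2.2** *Let $h\in\mathcal Q_\kappa$ be nonnegative, with $h(o\pm v)\le\ell$ and $v\ne0$. Then, for $\|u\|\le\|v\|/4$,*
$$h(o+u)\le2\ell\exp\left(24\kappa\|u\|^2/\|v\|^2\right).$$

**Proof** Let $w(s,t)$ be the mean of the four numbers $h(o\pm sv\pm tu)/\ell$. This function is nonnegative, convex and even in each variable, and $w(s,0)\le1$ for $|s|\le1$.

On the square $|s|\le\frac12$, $0\le t\le1$, put $Q=1+w_t\ge1$ and $\sigma=-w_s/Q$. Convexity gives
$$1\ge w(s\pm\tfrac12,0)\ge\pm\tfrac12w_s-tw_t,$$
so $|\sigma|\le2$. If $\bar\lambda$ is the mean of $\lambda_{\min}(\nabla^2h)/\ell$ at the four points, then
$$-Q(\sigma_s+\sigma\sigma_t)=w_{ss}+2\sigma w_{st}+\sigma^2w_{tt}\ge\bar\lambda\|v\|^2/4,\qquad w_{tt}\le\kappa\bar\lambda\|u\|^2.$$
Hence $(\log Q)_t\le-D\,(\sigma_s+(\sigma^2/2)_t)$ with $D=4\kappa\|u\|^2/\|v\|^2$.

Since $Q(s,0)=1$, integration over the square gives $\int\log Q(s,1)\,ds\le6D$. For some $s$ we therefore have $w(0,1)\le w(s,1)\le Q(s,1)\le e^{6D}$. Finally, $h(o+u)\le2\ell\,w(0,1)$. ∎

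## 3 Lower bound for randomized methods with inner approximation

The terms constructed here share smoothed kinks along the coordinate hyperplanes, with rapidly decreasing weights. The curvature at one group of kinks is large enough to conceal, in a single random term, a linear function that selects the correct side of the next group.

Let $J\ge2$ and $\kappa\ge C\log^2J$. Put
$$b=\lceil\log_2(8J)\rceil,\qquad K=2\left\lfloor\frac{c_0\sqrt\kappa}{\log(J\kappa)}\right\rfloor,\qquad m=Kb,$$
$$\beta=(J\kappa)^{-8},\qquad\lambda=\beta^{K+1},\qquad\tau=\frac5{\sqrt\kappa},\qquad\rho=\frac1{16\sqrt m}.$$
We choose $c_0$ small and then $C$ large. Thus $K$ and $\kappa$ exceed any required constant. Moreover, $m$ and $\log(1/(\lambda\beta))$ are $O(c_0\sqrt\kappa)$, and $m\le\sqrt\kappa$.

Fix a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.

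**The common part.** Let $Z$ be standard normal with density $\varphi$, and set
$$\eta(y)=\tau(1+\|y\|^2),\qquad\Psi_i(y)=\mathbb E\,|y_i+\eta(y)Z|.$$
The function $\psi(t)=\mathbb E|t+Z|$ satisfies $\psi''=\psi-t\psi'=2\varphi$. With $t=y_i/\eta$, differentiation of $\Psi_i=\eta\psi(t)$ gives
$$\nabla^2\Psi_i=2\varphi(t)\left[\eta^{-1}(e_i-t\nabla\eta)(e_i-t\nabla\eta)^\top+2\tau I\right]. \tag{2}$$
Since $\|t\nabla\eta\|\le2$, the condition number is at most $1+9/(2\tau^2)\le\kappa/4$.

Let $h$ be the radial function with $\nabla h(y)=\lambda^{1-\theta(2\|y\|-1/2)}y$ that equals $\frac12\|y\|^2$ for $\|y\|\ge\frac34$. Its Hessian is at least $\lambda I$, with equality for $\|y\|\le\frac12$. Its condition number is at most $1+C\log(1/\lambda)\le\kappa/4$.

**The random part.** Split the coordinates into blocks $I_1,\dots,I_K$ of size $b$. Draw independent uniform signs $s_1,\dots,s_m$ and indices $j_1,\dots,j_K\in\{1,\dots,J\}$. The $k$-th *secret* is the pair $(j_k,(s_i)_{i\in I_k})$. Define
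$$y^\circ=\frac{s}{4\sqrt m},\qquad A_k(y)=\sum_{i\in I_k}s_iy_i,\qquad\theta_k(y)=\prod_{i\in I_1\cup\dots\cup I_{k-1}}\theta(s_iy_i/\tau),$$
$$\Psi=\sum_{k=1}^K\beta^k\sum_{i\in I_k}\Psi_i,\qquad W=\Psi-\sum_{k=1}^K\beta^kA_k.$$
Use the cutoffs $\chi(y)=1-\theta(2\|y\|-1)$ and $\omega(y)=1-\theta(\|y-y^\circ\|/(2\rho))$, and put
$$h_j=h+\chi\cdot\Big[\Psi-\sum_{k=1}^K\mathbf 1_{\{j_k=j\}}J\beta^k\theta_kA_k-\lambda\theta_{K+1}\langle y^\circ,y\rangle-\omega W\Big]. \tag{3}$$

**Proposition 3.1** *The functions (3) have the following properties.*

1. *They are smooth, strongly convex and in $\mathcal Q_\kappa$, and $\nabla^2h_j\preceq3\nabla^2h_{j'}$ for all $j,j'$. This remains true if any of the subtracted terms are deleted.*
2. *Outside the unit ball, $h_j=\frac12\|y\|^2$.*
3. *On the ball $B(y^\circ,\rho)$, $h_j$ equals $\frac\lambda2\|y-y^\circ\|^2$ plus an affine function. The slopes of these affine functions sum to zero.*

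**Proof** Part 2 is immediate.

On the unit ball, $\theta_kA_k$ and $\theta_{K+1}\langle y^\circ,y\rangle$ have $C^2$ norm at most $C\kappa^3$. The whole bracket in (3) has $C^2$ norm at most $CJ\beta\kappa^4$. Hence $\|\nabla^2h_j-I\|\le\frac12$ for $\|y\|\ge\frac34$.

For $\|y\|<\frac34$ we have $\chi=1$. The matrix $H=\nabla^2(h+\Psi)$ has condition number at most $\kappa/4$. We compare the Hessians of the subtracted terms with $\lambda_{\min}(H)$.

The term containing $\theta_k$, for $k\le K+1$, has Hessian norm at most $CJ\beta^k\kappa^3$. That Hessian vanishes unless $|y_i|\le\tau$ for some $i$ in an earlier block. In that case, (2) gives $\lambda_{\min}(H)\ge\beta^{k-1}/\kappa$. Together, these terms contribute at most $CJ\beta\kappa^5\lambda_{\min}(H)$.

On the support of $\omega$ we have $s_iy_i\ge1/(8\sqrt m)\ge\tau$ and $|y_i|/\eta\ge\sqrt{\kappa/m}/80$. There, $\Psi_i-s_iy_i$ and its first two derivatives are bounded by $C\kappa e^{-\kappa/(12800m)}$. For small $c_0$ this is at most $C\kappa\lambda\beta$. Thus $\|\nabla^2(\omega W)\|\le C\kappa^3\beta\,\lambda_{\min}(H)$.

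It follows that $\|\nabla^2h_j-H\|\le\frac12\lambda_{\min}(H)$, which proves part 1.

On $B(y^\circ,\rho)$, the factors $\chi$, $\omega$ and $\theta_k$ all equal one. Up to a constant,
$$h_j=\frac\lambda2\|y-y^\circ\|^2+\sum_k\left(1-J\mathbf 1_{\{j_k=j\}}\right)\beta^kA_k$$
on this ball, which proves part 3. ∎

**Theorem 3.2** *Suppose that:*

1. *$J\ge2$, $\kappa\ge C\log^2J$ and $0<\epsilon\le1/12$,*
2. *a randomized method makes calls of total cost at most $cJ\sqrt\kappa\log(1/\epsilon)/\log^2(J\kappa)$.*

*Then there are smooth, strongly convex terms satisfying H1–H2, in dimension at most $\sqrt\kappa$, for which the output is at distance greater than $\epsilon$ from $y^*$ with probability at least $3/4$. Their Hessians are bounded and satisfy $\nabla^2f_j\preceq3\nabla^2f_{j'}$ everywhere.*

**Proof** *Nesting.* Let $T\ge1$ be the largest integer with $\rho^{T-1}\ge12\epsilon$. Then $T\ge c\log(1/\epsilon)/\log\kappa$.

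Take independent copies $(h_j^e,y^{\circ,e})$ of the construction, for $0\le e<T$. Put $P_j^e=h_j^e-\frac12\|\cdot\|^2$, $z_0=0$ and $z_{e+1}=z_e+\rho^ey^{\circ,e}$. Define
$$f_j(y)=\tfrac12\|y\|^2+\sum_{e=0}^{T-1}(\lambda\rho^2)^eP_j^e\left(\frac{y-z_e}{\rho^e}\right).$$
By induction, copy $e$ is added inside the ball $B(z_e,\rho^e)$, where the preceding sum is $\frac12\lambda^e\|y-z_e\|^2$ plus an affine function. Proposition 3.1 gives all the stated properties, with $y^*=z_T$.

*Simulation of a call.* Number the secrets of the successive copies from $1$ to $TK$, and write $j_k$ for the index in secret $k$. Let $f_j^{[k]}$ be obtained by deleting every summand that depends on a secret numbered above $k$. It is still strongly convex.

Let $U_k$ be the closed set where $s_i\tilde y_i\ge\tau/2$ for all coordinates of secret $k$. Here $\tilde y$ is the rescaled variable of the copy containing that secret. The $2^b$ possible sets $U_k$ are disjoint. By (3),
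$$f_j=f_j^{[k-1]}\quad\text{outside }U_k,\qquad\text{whenever }j\ne j_k. \tag{4}$$

We answer calls using a counter $k$, initially $1$. Given a call, compute its minimizer $y$ for the functions $f_j^{[k-1]}$, and test whether $j_k\in S$ or $y\in U_k$. If so, increase $k$ and repeat with the same call. Otherwise, return this answer.

By (4), the true and truncated terms in $S$ agree near the returned point. By convexity, the answer is therefore exactly the true one. We stop the simulation if the counter exceeds $k^*=(T-1)K+K/2$.

*Cost of advancing the counter.* Fix the method's random seed and the secrets before $k$. Suppose the counter reaches $k$. The calls that would follow if all tests failed form a fixed sequence. Take its longest initial part of cost at most $3J/4$. All tests in this part fail with probability at least
$$1-\tfrac34-\tfrac34J2^{-b}>\tfrac18.$$
In that event, either the method stops at counter $k$, or the calls answered at this counter cost more than $J/4$, because each call costs at most $J/2$.

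Declare this event to hold also when the counter never reaches $k$. By the Azuma–Hoeffding inequality, it holds for at least $k^*/16$ values of $k\le k^*$, with probability at least $1-e^{-k^*/128}\ge0.9$. A method with budget below $Jk^*/64$ then stops before the counter exceeds $k^*$. The assumed budget is below this number for small $c$.

*The error.* The simulation does not depend on the last $m/2$ signs. Given that the method stops, with probability at least $0.9$ its rescaled output has $s_i\tilde y_i\le0$ for at least $m/8$ of them. Its distance to $y^*$ is then at least $\rho^{T-1}/(4\sqrt8)>\epsilon$.

The overall probability of this error exceeds $3/4$. By averaging, the same holds for some fixed choice of secrets. ∎

## 4 A matching deterministic method with full passes

Under H1, curvature may decrease by an exponential factor while the distance to $y^*$ is halved. The method must therefore pass through many regularization scales. Lemma 2.2 will show that, when many scales remain, different terms may be evaluated at well separated points. This makes each scale inexpensive.

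Since $\mathcal Q_\kappa$ grows with $\kappa$, we may assume that $\kappa$ exceeds a large absolute constant.

For a family of vectors $g=(g_j)$, write
$$\bar g=\frac1J\sum_jg_j,\qquad a(g)=\frac1J\sum_j\|g_j-\gamma_j\|,\qquad\text{where }\gamma_j=\nabla f_j(y^*).$$
Call $(y,g)$ an *$r$-cluster* if $g_j=\nabla f_j(y_j)$ for some points with $\|y_j-y\|\le r$.

Let $w$ minimize $f$ on the sphere of radius $\frac14$ about $y^*$, and put
$$\ell=f(w)-f(y^*)>0,\qquad o=\tfrac12(y^*+w),\qquad E(r)=2\ell e^{6144\kappa r^2},$$
$$B_j(y)=f_j(y)-f_j(y^*)-\langle\gamma_j,y-y^*\rangle\ge0.$$
Note that $\|o\|\le\frac98$. The method knows none of $a$, $\ell$, $o$ and $E$.

**Proposition 4.1** *Let $(y,g)$ be an $r$-cluster with $r\le1/64$. Then*
$$r\,a(g)\le\langle\bar g,y-o\rangle+E(r). \tag{5}$$
*If moreover $r\le1/(16\sqrt\kappa)$ and $\|y-y^*\|>\frac12$, then*
$$r\,a(g)\le\langle\bar g,y-y^*\rangle\qquad\text{and}\qquad\|\bar g\|\ge4\ell. \tag{6}$$

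**Proof** Lemma 2.2 with $v=(w-y^*)/2$ gives $B_j\le2B_j(w)e^{6144\kappa r^2}$ on $B(o,2r)$. These bounds average to $E(r)$.

Put $n_j=g_j-\gamma_j=\nabla B_j(y_j)$. By convexity, the maximum of $B_j$ on that ball is at least
$$\langle n_j,o-y_j\rangle+2r\|n_j\|\ge\langle n_j,o-y\rangle+r\|n_j\|.$$
Averaging proves (5).

Under the additional hypotheses, Lemma 2.1 shows that for $\|y-p\|\ge\frac14$,
$$\langle g_j-\nabla f_j(p),y-p\rangle\ge\left(\kappa^{-1/2}(\tfrac14-r)-r\right)\|g_j-\nabla f_j(p)\|\ge r\|g_j-\nabla f_j(p)\|.$$
Taking $p=y^*$ gives the first part of (6). For the second, let $e$ be the unit vector from $y^*$ toward $y$ and take $p=y^*+e/4$. Then $\langle\bar g,e\rangle\ge\langle\nabla f(p),e\rangle\ge4\ell$. ∎

The next proposition supplies the basic step. Put $P=\log^4(J\kappa)$.

**Proposition 4.2** *There is a deterministic procedure $\mathrm{Step}(z,g,\mu,r)$, using proximal calls, whose output, if any, is an $r$-cluster $(y,g')$ with*
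$$\|\bar g'+\mu(y-z)\|\le\mu/\kappa. \tag{7}$$
*If $\|z\|\le10$, $a(g)\le\kappa^3\mu$ and $1/\kappa\le r\le1$, it returns within*
$$CP\left(1+\min\left\{\frac{a(g)+a(g')}{r\mu},\ \frac{a(g)}{r\mu}+\frac1{r^2}\right\}^{1/2}\right)\quad\text{passes}. \tag{8}$$

**Proof** Let $q=\max(4,\lceil\log_2J\rceil)$ and $r_*=r/100$. For shifts $u=(u_j)$, put
$$\nu_j=(r_*^2+\|u_j\|^2)^{1/2},\qquad N(u)=\Big(\frac1J\sum_j\nu_j^q\Big)^{1/q}.$$
The function $N$ is convex, and $\max_j\|u_j\|\le2N(u)$.

For $M=\mu,2\mu,4\mu,\dots$, the procedure approximately minimizes
$$\mathcal F(y,u)=\frac1J\sum_j\big[f_j(y-u_j)+\langle g_j,u_j\rangle\big]+\frac M2N(u)^2+\frac\mu2\|y-z\|^2.$$
It sets $g'_j=\nabla f_j(y-u_j)$, and returns as soon as $\max_j\|u_j\|\le r$ and (7) hold. This proves the first assertion.

*Exact minimizers.* Since $B_j\ge0$ and $\sum_j\gamma_j=0$,
$$\mathcal F\ge f(y^*)-2a(g)N+\frac M2N^2+\frac\mu2\|y-z\|^2. \tag{9}$$
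Thus a minimizer exists, and it is unique by strict convexity. Optimality in $u$ reads
$$\nabla f_j(y-u_j)=g_j+L_ju_j,\qquad L_j=M(\nu_j/N)^{q-2}. \tag{10}$$
Optimality in $y$ makes the left side of (7) zero. Let $t_M$ be the value of $N$ at the minimizer. We need three facts.

(i) Comparing (9) with $\mathcal F(y^*,0)$ gives $t_M\le4a(g)/M+r_*+11\sqrt{\mu/M}$. Hence $t_M\le r/4$ once $M\ge C(a(g)/r+\mu/r^2)$.

(ii) We have $t_{2M}\ge t_M/2$. Indeed, $V(t)=\min\{\mathcal F-\frac M2N^2:N(u)\le t\}$ is convex and independent of $M$, and $-Mt_M\in\partial V(t_M)$. If $t_{2M}<t_M$, monotonicity of $\partial V$ gives $2Mt_{2M}\ge Mt_M$.

(iii) By Jensen's inequality, the mean of the $L_j$ is at most $M$. If $t_M\ge r/8$, it follows that
$$\frac1J\sum_jL_j\|u_j\|\ge\frac1{2t_MJ}\sum_jL_j\|u_j\|^2\ge\frac{M(t_M^2-r_*^2)}{2t_M}\ge\frac{Mr}{32}.$$

Call a quantity *polynomial* if it is bounded by a fixed power of $J\kappa$. We show below that, for polynomial $M/\mu$, the exact $y$, $u_j$ and $g'_j/\mu$ can be approximated to any fixed inverse polynomial accuracy in $CP\sqrt{M/\mu}$ passes.

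The stopping test then succeeds whenever $t_M\le r/4$. By (i), the last $M$ is at most $C(a(g)/r+\mu/r^2)$, so $M/\mu$ stays polynomial. If the last $M$ exceeds $\mu$, then $t_{M/2}>r/4$. Facts (ii) and (iii), with (10), give
$$M\le C\big(\mu+(a(g)+a(g'))/r\big).$$
Summing the geometric series of trial costs proves (8).

*Computing $u$ for fixed $y$.* Suppose $\|y\|$ is polynomial. Minimizing $f_j+\frac L2\|\cdot-y-g_j/L\|^2$ is a proximal call. It returns a point $y-u_j(L)$ at which the gradient is exactly $g_j+Lu_j(L)$.

With $H$ the Hessian at that point, $du_j/d\log L=-L(H+LI)^{-1}u_j$. Thus $d\log\nu_j/d\log L\in[-1,0]$, and a small relative error in $L$ causes comparable relative errors in $u_j$ and $Lu_j$.

For given $t>0$, let $L_j(t)$ solve
$$\log(L/M)-(q-2)\log(\nu_j(L)/t)=0.$$
The left side has slope in $[1,q-1]$ as a function of $\log L$. System (10) reduces to
$$\log\Big(\frac1J\sum_j(L_j(t)/M)^{q/(q-2)}\Big)=0,$$
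whose left side has slope in $[-q,-1]$ as a function of $\log t$.

Nonexpansiveness of the proximal map gives $\|u_j(M)\|\le2\|y-y^*\|+Ja(g)/M$, which is polynomial. The slope bounds therefore place $\log t$ and $\log(L_j/M)$ in known intervals of polynomial length. Two nested bisections solve (10) to inverse polynomial accuracy in $O(\log^2(J\kappa))$ passes.

Comparing (9) with the choice $u_j=y-y^*$ shows that the optimal shifts are polynomial. Also, $L_j\le JM$, and $u_j(L)$ is $1$-Lipschitz in $y$ for fixed $L$. The same slope bounds then show that the optimal $u_j$ and $L_ju_j/\mu$ have polynomial Lipschitz constants in $y$.

*Computing $y$.* The function $\Phi(y)=\min_u\mathcal F(y,u)$ is $\mu$-strongly convex, with gradient $\bar g'+\mu(y-z)$. If all $u_j$ move along the same unit vector, the second derivative of $N^2/2$ is at most $q-1$. Holding the points $y-u_j$ fixed therefore shows that $\nabla\Phi$ is $qM$-Lipschitz. By (9) and the choice $u_j=z-y^*$, the ratio $(\Phi(z)-\min\Phi)/\mu$ is polynomial.

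We use the following consequence of [13, Proposition 4]. For a $\mu$-strongly convex function with $L$-Lipschitz gradient, Nesterov's method with gradient errors of norm at most $\delta$ satisfies
$$\sqrt{\Phi(y_k)-\min\Phi}\le(1-\sqrt{\mu/L})^{k/2}\sqrt{2(\Phi(y_0)-\min\Phi)}+k\delta\sqrt{2/\mu}.$$
Take $y_0=z$, $L=qM$ and $\delta/\mu$ inverse polynomial. The iterates stay polynomially bounded, and $O(\sqrt{qM/\mu}\log(J\kappa))$ iterations give the required accuracy. ∎

Say that a run of Step is *completed* if it returns within its allotted budget and $\|y\|\le10$. The constants in the following algorithm are taken sufficiently large.

**Algorithm 1** (halving the distance)

1. Set $r_0=\kappa^{-1/4}$. From $0$, take $\lceil2\sqrt\kappa\rceil$ normalized gradient steps of length $r_0$ on $f$, returning at once if a gradient vanishes. Among the iterates of norm at most $3$, let $\hat y$ have the smallest gradient norm $\nu$. Set $g_j=\nabla f_j(\hat y)$.
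2. Do (a) and (b) for $r=r_0/2,r_0/4,\dots$. The last stage is the first one with $r\le1/(16\sqrt\kappa)$.
   - **(a)** Consider the runs $\mathrm{Step}(0,g,\mu,r)$ for $\mu\in\{2^i\nu:i\in\mathbb Z,\ |i|\le\kappa\}$, each with a budget of $CP/r$ passes. If the run with the largest $\mu$ is not completed, return $\hat y$. Otherwise, find by bisection a completed value $\mu_0$ such that $\mu_0/2$ is not completed or lies outside the range. Call its output $(y_0,g^0)$.
   - **(b)** For $k=1,\dots,n$, where $n=\lceil C(\kappa r^2+\log\kappa)\rceil$, set $\mu_k=2^{-k}\mu_0$ and $(y_k,g^k)=\mathrm{Step}(z_k,g^{k-1},\mu_k,r)$. Before the last stage, use $z_1=0$, $z_k=y_{k-1}$ for $k>1$, and a total budget of $CP\sqrt\kappa\log\kappa$ passes. In the last stage, use $z_k=0$ and $CP/r$ passes per run. Stop at the first run that is not completed. Let $(y,g)$ be the last completed output, possibly $(y_0,g^0)$.
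3. Return $y$.

**Theorem 4.3** *Suppose that H1–H2 hold, $J\ge2$ and $0<\epsilon\le1/2$. Then restarts of Algorithm 1 find a point within $\epsilon$ of $y^*$ using at most $CJ\sqrt\kappa\log^6(J\kappa)\log(1/\epsilon)$ gradient and proximal calls.*

**Proof** The budgets limit Algorithm 1 to $CP\sqrt\kappa\log^2\kappa$ passes. The class $\mathcal Q_\kappa$ is invariant under translation and dilation. It thus suffices to show that the output is within $\frac12$ of $y^*$.

*Two estimates.* All radii are at least $1/(32\sqrt\kappa)$. A completed run with $\|z\|\le10$ has $\|\bar g'\|\le21\mu$ and $\|y-o\|\le12$. By (5),
$$a(g')\le\frac{252\mu+E(r)}r\le\kappa(\mu+E(r)). \tag{11}$$
If $\mu\ge\kappa E(r)$, any output of Step also satisfies
$$\Big(1-\frac1\kappa\Big)\|y-o\|^2+\frac{2r\,a(g')}\mu\le\|z-o\|^2+\frac3\kappa. \tag{12}$$
This follows from (5), (7) and $2\langle z-y,y-o\rangle\le\|z-o\|^2-\|y-o\|^2$.

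We show that every stage starts with
$$a(g)\le\kappa^3E(2r). \tag{13}$$

*Initialization.* Let $e$ be the normalized gradient at an iterate $y$. While $\langle e,y-o\rangle>r_0$, each step decreases $\|y-o\|^2$ by at least $r_0^2$. Hence some iterate of norm at most $3$ has $\langle e,y-o\rangle\le r_0$. At that iterate, convexity and Lemma 2.2 give
$$r_0\|\nabla f(y)\|\le f(o+2r_0e)-f(y)\le E(r_0).$$
Thus $\nu\le E(r_0)/r_0$, and (5) yields (13) for the first stage.

*The search (a).* By (13), (8) and (12), every value $\mu\ge\kappa^3E(2r)$ is completed.

Recall that $E(2r)\le E(r_0)\le\ell e^{C\sqrt\kappa}$. If the largest value fails, then $\nu<4\ell$. By (6), the returned point $\hat y$ is then within $\frac12$ of $y^*$.

Otherwise, since the smallest value in the range is below $\ell$, we obtain $\mu_0\le2\kappa^3E(2r)$. The choice of $n$ ensures that $\mu_n<\ell/3$.

*Part (b) before the last stage.* Consider the steps with $\mu_k\ge\kappa E(r)$. By (11), each satisfies the hypotheses of Proposition 4.2. There are at most $C\sqrt\kappa$ such steps, so iterating (12) from $\|z_1-o\|\le\frac98$ gives
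$$\|y_k-o\|\le2,\qquad\sum_k\frac{a(g^k)}{\mu_k}\le\frac1r.$$
If there is such a step, (11) also gives $a(g^0)/\mu_1\le C/r$. By (8) and the Cauchy–Schwarz inequality, these steps use at most
$$CP\sum_k\left(1+\sqrt{\frac{a(g^{k-1})+a(g^k)}{r\mu_k}}\right)\le CP\left(n+\frac{\sqrt n}r\right)\le CP\sqrt{\kappa\log\kappa}$$
passes. They are therefore all completed, and the last completed step has $\mu_k<2\kappa E(r)$. By (11), $a(g)\le\kappa^3E(r)$. This is (13) for the next stage.

*The last stage.* Suppose that the last completed output $(y_k,g^k)$ has $\|y_k-y^*\|>\frac12$. By (6) and (7),
$$4\ell\le\|\bar g^k\|\le11\mu_k,\qquad a(g^k)\le121\mu_k/r.$$
The first inequality gives $k<n$. The second and (8) show that the next run returns a point $y'$ within its budget.

If $\|y'-y^*\|>\frac12$, then (6) and (7) give $\langle y',y'-y^*\rangle\le\|y'-y^*\|/\kappa$, so $\|y'-y^*\|\le2$. In either case $\|y'\|\le10$. The next run is therefore completed, which is a contradiction. ∎

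## 5 Stationary points of the bi-level problem

The assumptions A1–A4 of [5] require that:

- $F$ and $\nabla F$ be Lipschitz continuous;
- $G$ have a Lipschitz gradient, with $G(x,\cdot)$ strictly convex, Lipschitz continuous and well conditioned;
- $F(y(x))$ be bounded below;
- $\nabla y$ be Lipschitz continuous.

*Note on assumption A2.* For $m\ge2$, Lipschitz continuity of $G(x,\cdot)$ can only be meant on bounded sets. To see this, let $M(t)$ be the mean of $h\in\mathcal Q_\kappa$ over concentric circles of radius $t$ in a fixed plane. The mean tangential and radial second derivatives are $M'/t>0$ and $M''$. Hence $M''\ge M'/(\kappa t)$, and $M'$ is unbounded.

**Corollary 5.1** *Let $J$, $\kappa$ and $\epsilon$ be as in Theorem 3.2. Consider a randomized method for (1) that knows $F$ and makes calls on the functions $G_j(x,\cdot)$, at values of $x$ of its choice, within the budget of that theorem. Calls may also return derivatives in $x$.*

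*There is an instance satisfying A1–A4, with Lipschitz continuity of $G$ understood on bounded sets and every $G_j(x,\cdot)\in\mathcal Q_\kappa$, on which the output satisfies $\|\nabla_x[F(y(x))]\|>\epsilon/2$ with probability at least $3/4$.*

**Proof** Use the terms from Theorem 3.2, and set
$$G_j(x,y)=f_j(y-x),\qquad F(y)=\sqrt{1+\|y\|^2}.$$
Then $y(x)=x+y^*$, and the assumptions hold. Each call on the $G_j$ is simulated by a call on the $f_j$ of the same cost.

The gradient norm is $d/\sqrt{1+d^2}$, where $d=\|x+y^*\|$. If it is at most $\epsilon/2$, then $-x$ is within $\epsilon$ of $y^*$. Theorem 3.2 now applies. ∎

This does not contradict the convergence theorem for BSG in [5], which also assumes sufficient decrease and a relative variance bound. It shows that A1–A4 alone cannot guarantee a cost independent of $J$, however the sampled directions are chosen.

## 6 Conclusions

For $J\ge2$ pointwise well conditioned terms and $\kappa\ge C\log^2J$, locating the inner solution costs $\sqrt\kappa$ passes per digit, up to logarithmic factors in $J\kappa$. A deterministic proximal method attains this rate. Sampling, higher derivatives and exact solves on up to half of the terms improve it by at most such factors, even when all terms have comparable Hessians at every point.

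Our bounds concern the distance to the inner solution, which is what the outer objective depends on. They do not determine the cost of approximating the inner optimal value. Our upper bound also relies on exact proximal steps, and we do not claim it for gradient calls alone.

## References

[1] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research*, 18, 2018.

[2] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 2017.

[3] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *Conference on Learning Theory*, 2021.

[4] L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. *arXiv:2511.22331*, 2025.

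[5] N. Couellan and W. Wang. On the convergence of a stochastic approximation method for structured bi-level optimization. Preprint, 2018.

[6] M. Dagréou, T. Moreau, S. Vaiter, and P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. *arXiv:2302.08766*, 2023.

[7] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13, 1977.

[8] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. *arXiv:2203.00342*, 2022.

[9] L. V. Kovalev and D. Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois Journal of Mathematics*, 49, 2005.

[10] L. V. Kovalev, D. Maldonado, and J.-M. Wu. Doubling measures, monotonicity, and quasiconformality. *arXiv:math/0611110*, 2006.

[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

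[12] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1, 1976.

[13] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *Advances in Neural Information Processing Systems*, 2011.

[14] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 2016.
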